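# When does delayed feedback leave neuronal firing statistics Markovian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A record of a neuron's spikes does not display the impulses travelling in its feedback line. For a line with a fixed delay and room for one impulse, Kravchuk and Vidybida proved that the interspike intervals (ISIs) form no Markov chain of finite order. We ask which property of the line is responsible.

We consider a Poisson-driven binding neuron with threshold $N\ge2$ and refractory time $r\ge0$, whose excitatory feedback line has room for $m$ impulses. The delays are independent and identically distributed with finite variance. They exceed $r$ and do not exceed the neuron's storage time $\tau\le\infty$. Let $a$ and $b$ be the ends of their range. We prove that the stationary ISI stream has finite Markov order in exactly two cases. Either $b\le mr$ and $b-a\le r$, and the order equals $\lceil b/r\rceil-2$; or $m=1$, $r=0$ and the delay is exponential, and the stream is renewal. For $b-a\le r$, and for $m=1$ with bounded delay or with $r=0$, the classification holds for every $\tau$ and also for the leaky integrate-and-fire neuron.

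## 1. Introduction

The future of a recurrent neural circuit depends on its neurons and on the impulses under way between them. An experiment usually records only the firing moments. It is therefore natural to ask how many past ISIs are needed to predict the next one, that is, what the Markov order of the ISI stream is. Lower bounds for this order have been obtained experimentally [6].

Kravchuk and Vidybida [1] studied a binding neuron with delayed feedback and proved that the order is infinite. They attributed this to the presence of delayed feedback and expected the same for any neuronal model. Infinite order was later established for inhibitory feedback [2], for a self-inhibitory neuron with refractoriness [3], and for wide classes of excitatory and inhibitory neurons [4, 5].

These papers vary the neuron and keep the line, which holds one impulse and delays it by an exact time $\Delta$. The proofs follow a $\delta$-function or a jump located where several ISIs add up to $\Delta$. A smooth jitter of the delay removes such singularities. Moreover, a long pathway can carry several impulses at once.

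In this paper, we let the capacity of the line and the distribution of the delay vary. Under the assumption of [1] that the delay does not exceed the neuron's storage time, we find the Markov order exactly. Apart from one memoryless exception, it is finite if and only if the line can neither reject an impulse nor change the order of two impulses. In particular, there is a sharp transition when the width of the jitter passes the refractory time.

Two ingredients are known. Refractoriness bounds the number of impulses in transit, which has been used to construct Markovian descriptions of networks [7]. The Markov order of a function of a finite Markov chain can be studied by linear algebra [8]. The new points are the jitter threshold, the exact order, and the necessity of the conditions without any smoothness assumption on the delay distribution.

## 2. The object under consideration

### 2.1. Binding neuron model

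The binding neuron (BN) receives a Poisson stream of intensity $\lambda>0$. Impulses arriving within time $r\ge0$ after a spike are lost. Each later impulse is stored for time $\tau\in(0,\infty]$. When $N\ge2$ impulses are stored together, the neuron fires and its memory is cleared. The case $\tau=\infty$ is the perfect integrator.

Measure time from the beginning of an ISI, and let the line deliver impulses at a finite multiset $S$ of moments. The law $F(dt\mid S)$ of the ISI consists of atoms at points of $S$ and of the density

$$p(t\mid S)=\lambda\,\mathbb P\{\text{no spike before }t,\text{ and one more impulse at }t\text{ would cause one}\}.$$

Put $p(t)=p(t\mid\emptyset)$. Besides the reset after firing, we use only the following properties.

- **(N1)** On $(0,t]$, the law $F(\cdot\mid S)$ depends only on $S\cap(r,t]$. If the first point $s$ of $S\cap(r,\infty)$ is simple, its atom has mass $p(s)/\lambda$.
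- **(N2)** The function $p$ is continuous and positive on $(r,\infty)$. For each $s>r$, $p(t\mid\{s\})>0$ for almost all $t>s$.
- **(N3)** For a given Poisson input, an additional impulse never postpones the next spike.
- **(N4)** A spike requires at least $N$ impulses after the refractory time. Until time $r+\tau$, any $N$ of them suffice.

For positivity in (N2), place just before $t$ enough Poisson impulses to leave the neuron one impulse short of firing.

The leaky integrate-and-fire (LIF) neuron has these properties too. Its potential jumps by $h$ at each impulse, decays with time constant $\tau_M$, and is reset to zero on exceeding $V_0\ge h$. Here $N=\lfloor V_0/h\rfloor+1$, and $\tau>0$ is any number with $Nhe^{-\tau/\tau_M}>V_0$.

Let $\pi_j(u)=e^{-\lambda u}(\lambda u)^j/j!$, with $\pi_j=0$ for $j<0$. If $r<t\le r+\tau$ and $q$ points of $S$ lie in $(r,t)$, then (N4) gives

$$p(t\mid S)=\lambda\,\pi_{N-1-q}(t-r),\tag{1}$$

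and a simple point of $S$ at $t$ carries an atom $\pi_{N-1-q}(t-r)$. Likewise, for $r<c\le r+\tau$, an additional impulse with an independent arrival time $s$ raises $\mathbb P\{t\le c\}$ by

$$\mathbb P\{r<s\le c\}\,R(c).\tag{2}$$

Here $R(c)$ is the probability that exactly $N-1$ of the other impulses, Poisson or initially in the line, fall in $(r,c]$.

### 2.2. Feedback line action

Let $T_k$ be the firing moments and $t_k=T_{k+1}-T_k$. The line has finite capacity $m\ge1$. Spike $k$ is *rejected* if the line already holds $m$ impulses. Otherwise it enters the line as impulse $k$, arrives at time $T_k+D_k$, and acts like a Poisson impulse. As in [1], an impulse arriving at $T_k$ has already freed its place.

The delays $D_k$ are independent of each other and of the input. They have a common law $G$ with

$$\mathbb P\{D>r\}=1,\qquad \mathbb E D^2<\infty .$$

We write $G(t)=\mathbb P\{D\le t\}$ and $\bar G=1-G$, and denote by $g$ the density of the absolutely continuous part of $G$. Let $a$ and $b\le\infty$ be the infimum and supremum of the support. The model of [1] has $m=1$, $r=0$ and $a=b=\Delta<\tau$.

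Let $J_k$ be the set of impulses $j<k$ that are still in the line just after $T_k$. We call spike $k$ *clean* if $J_k=\emptyset$. At a clean spike the system starts afresh.

## 3. Statement of the problem

We consider the stationary regime, which exists for the following reason. Each spike uses at least two impulses and puts at most one into the line. Hence, in any time window,

$$\#\{\text{spikes}\}\le\#\{\text{Poisson impulses}\}+m+1.\tag{3}$$

Let $U$ be the largest time to live (remaining travel time) in the line. For $U\ge1$, its mean increment over unit time is at most $-1+(\lambda+m+1)\mathbb E(D-U+1)^+$. So $U$ returns below some constant $B$ in finite mean time. From there the line empties with probability bounded away from zero: it suffices to have no Poisson impulse and no new delay above $B$ for time $(m+2)B$. Thus clean spikes recur after a finite mean number of ISIs. The stationary regime is therefore unique and gives clean spikes positive probability.

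**Definition.** *The ISI stream has order at most $n$ if there is a kernel $K$ such that, for all $k\ge n$, almost surely*

$$\mathbb P\{t_k\in\cdot\mid t_{k-1},\dots,t_0\}=K(\cdot\mid t_{k-1},\dots,t_{k-n}).\tag{4}$$

*Its order is the least such $n$, and is infinite if there is none. Order $0$ means a renewal stream.*

**Theorem 1.** *Consider a BN with the line of Section 2.2, and let $b\le\tau$. The ISI stream has finite order if and only if one of the following holds.*

- **(A)** *$b\le mr$ and $b-a\le r$. Then the order equals $\lceil b/r\rceil-2$.*
- **(B)** *$m=1$, $r=0$ and $G$ is exponential. Then the order equals $0$.*

Since ISIs exceed $r$ and can be arbitrarily close to it, the first inequality in (A) says that no spike is ever rejected. The second then says that no impulse ever overtakes another.

**Theorem 2.** *In each of the following cases, the conclusion of Theorem 1 holds without the assumption $b\le\tau$, for every resetting neuron satisfying (N1)–(N4):*

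1. *$b-a\le r$, which includes every fixed delay;*
2. *$m=1$ and $b<\infty$;*
3. *$m=1$ and $r=0$.*

## 4. Proof outline

As in [1], we supplement the ISIs with the state of the line.

**Lemma 1.** *Given the evolution up to $T_k$, the delays of the impulses in the line are independent, and $D_j$ has law $G$ conditioned on exceeding the age $T_k-T_j$. The law of $(t_k,J_{k+1})$ depends on the past only through $J_k$ and these ages.*

**Proof.** The evolution has used the delay of such an impulse only through the inequality $D_j>T_k-T_j$. The neuron is reset at $T_k$, and the later Poisson input is independent of the past. ∎

Let $M_k(J,J')$ be the density in $t_k$ of the absolutely continuous part of the transition from $J_k=J$ to $J_{k+1}=J'$. Singular parts occur only where some difference $T_{k+1}-T_j$ lies in a fixed Lebesgue-null set carrying the singular part of $G$. Consequently, for Lebesgue-almost every ISI history, the joint density of the history and the final state is the initial row vector times the product of the matrices $M_k$. Normalizing this vector gives the conditional law of the state.

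We compare two histories. The *long* one starts with a clean spike $0$ and has ISIs $t_0,t_1,\dots$. The *short* one starts with a clean spike $1$ and has the same ISIs $t_1,t_2,\dots$.

**Lemma 2.** *Suppose that $b<\infty$ or $\tau=\infty$, and that the order is at most $n$. Then (4) holds, with the same $K$, for the system started at a clean spike. Hence, for $k>n$, the two histories give the same conditional law of $t_k$ at almost every point where both have positive density.*

**Proof.** Conditioning the stationary stream on $\{t_0>x\}$ preserves (4) for the sequence $t_1,t_2,\dots$. For fixed $K$, relation (4) is linear in the law of the sequence and survives limits in total variation. So it suffices to show that

$$\mathbb P\{J_1=\emptyset\mid t_0>x\}\to1\qquad(x\to\infty).$$

If $b<\infty$, this probability equals $1$ for $x\ge b$.

Let $\tau=\infty$. The event $\{t_0>x,\ J_1\ne\emptyset\}$ requires two independent events. First, at most $N-1$ Poisson impulses fall in $(r,x]$, which has probability $O(x^{N-1}e^{-\lambda x})$. Second, some impulse has time to live above $x$ at $T_0$. By stationarity and (3), this has probability at most

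$$\sum_{k\ge0}\mathbb P\{T_k-T_0<D_0-x\}\le\mathbb E[\lambda D+m+2;\ D>x]=o(1/x).$$

On the other hand, $\mathbb P\{t_0>x\}\ge\mathbb P\{J_0=\emptyset\}\,\pi_{N-2}(x-r)$. The claim follows. ∎

**Lemma 3.** *Add one impulse to those delivered by the line. Suppose that with positive probability it arrives at a time $s\in(r,c)$, before all other line impulses that are not lost. Then $\mathbb E\min(t,c)$ strictly decreases.*

**Proof.** By (N3), the ISI never increases. On the stated event, the neuron fires at $s$ with probability $p(s)/\lambda>0$, and without the added impulse it would fire later. ∎

The last lemma is a form of a classical fact, see [9]. An exponential polynomial is a finite linear combination of functions $x^de^{\zeta x}$ with $d\in\{0,1,\dots\}$ and $\zeta\in\mathbb C$.

**Lemma 4.** *Let $\psi$ be right-continuous. Suppose that, for almost all $x>x_0$, the functions $y\mapsto\psi(x+y)$, $y>0$, lie in one finite-dimensional space. Then $\psi$ is an exponential polynomial on $(x_0,\infty)$.*

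**Proof.** A finite-dimensional space is closed under pointwise limits, so the hypothesis extends to all $x\ge x_0$. The span of these functions is invariant under shifts. The shifts form a right-continuous semigroup on it, and such a semigroup is a matrix exponential. ∎

For bounded delays, we prove infinite order in three steps.

- *Step 1.* Choose a range of ISI durations in which the line has few possible states.
- *Step 2.* Show that the matrices $M_k$ are invertible there, so that the two histories never give the same law of the state.
- *Step 3.* Show that the following ISIs detect the difference, contradicting Lemma 2.

For unbounded delays, we first use Lemma 4 to show that finite order forces the tail of $G$ to be an exponential polynomial. We then exclude all such laws except case (B).

## 5. Main calculations

### 5.1. A line that neither rejects nor reorders

Assume (A), and put $n=\lceil b/r\rceil-2$, so that $(n+1)r<b\le(n+2)r$. Since $T_k-T_{k-m}>mr\ge b$, no spike is rejected.

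Impulse $j\le k$ can influence $t_k$ only if $T_j+b>T_k+r$. This inequality implies $k-j\le n$. It also implies $T_k-T_j<b-r\le a$. Thus such an impulse is certainly still in the line, and the conditioning in Lemma 1 is vacuous for it. Therefore

$$\mathbb P\{t_k\in\cdot\mid\text{past}\}=\mathbb E\,F\Big(\cdot\ \Big|\ \Big\{D'_i-\sum_{l=1}^{i}t_{k-l}:\ 0\le i\le n\Big\}\Big),\tag{5}$$

where the expectation is over independent $D'_0,\dots,D'_n$ with law $G$. Points not exceeding $r$ are immaterial by (N1). Hence the order is at most $n$.

Let $n\ge1$, and take $t_0,\dots,t_{n-1}>r$ with sum less than $b-r$. No impulse arrives during either history, so both have positive density. The long history leaves one additional impulse in the line, namely impulse $0$. It arrives before the others, because $t_0>r\ge b-a$. With positive probability it arrives after $T_n+r$. By Lemma 3, the two laws of $t_n$ differ. By Lemma 2, the order exceeds $n-1$, so it equals $n$.

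### 5.2. A one-impulse line with bounded delay

Let $m=1$ and $b<\infty$. Take all ISIs in $(b-\epsilon,b)$, where $b-\epsilon>\max(r,b/2)$. Any two of them have sum greater than $b$, so $J_k$ is either $\emptyset$ or $\{k-1\}$. With the states in this order,

$$M_k=\begin{pmatrix}*&p(t_k)\bar G(t_k)\\ \mathbb E\,p(t_k\mid\{s\})&0\end{pmatrix},$$

where $s<\epsilon$ is the time to live of impulse $k-1$. By (N1) and (N2), $M_k$ is invertible almost everywhere. At spike $1$, the long history gives the second state positive weight and the short history does not. So their laws of the state differ at every later spike.

It remains to check that the two states give different laws of the next ISI.

If $r>0$, choose $\epsilon<r$. In the second state the only impulse is lost, and Lemma 3 distinguishes this state from the first.

If $r=0$, choose $\epsilon<c<\min(b,\tau)$. The impulse arrives by time $c$ with probability $G(c)<1$ in the first state and with probability $1$ in the second. Formula (2) distinguishes them.

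By Lemma 2, the order is infinite.

### 5.3. Jitter wider than the refractory time

Let $m\ge2$, $b<\infty$, $b-a>r$ and $b\le\tau$. Since $b>a+r\ge2r$, the interval

$$I=\big(\max(a,b/2),\ b-r\big)$$

is nonempty. Take all ISIs in $I$. Impulse $k-2$ arrives before $T_k$, so no spike is rejected.

Say that the state at spike $k$ is $1$ if impulse $k-1$ will arrive after $T_k+r$, and $0$ otherwise. In state $1$ this impulse arrives before $T_{k+1}$, because $t_{k-1}+t_k>b$. In state $0$ it has no influence on $t_k$.

Write $t=t_k$ and $\pi_j=\pi_j(t-r)$. Impulse $k$ can arrive before the next spike, trigger it, fall in the following refractory time, or arrive later. Only the last possibility leads to state $1$. By (1), for $i=0,1$,

$$\begin{aligned}M_k(i,0)&=\lambda\pi_{N-2-i}\,G(t)+\pi_{N-1-i}\big[g(t)+\lambda\big(G(t+r)-G(t)\big)\big],\\ M_k(i,1)&=\lambda\pi_{N-1-i}\,\bar G(t+r).\end{aligned}$$

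The square bracket cancels in the determinant:

$$\det M_k=\lambda^2G(t)\bar G(t+r)\big(\pi_{N-2}^2-\pi_{N-1}\pi_{N-3}\big)=\frac{\lambda^2\pi_{N-2}^2}{N-1}\,G(t)\,\bar G(t+r).\tag{6}$$

This is positive on $I$. At spike $1$, only the long history gives weight to state $1$, so the two laws of the state differ at all later spikes. By (2), states $0$ and $1$ give different laws of the next ISI. By Lemma 2, the order is infinite.

### 5.4. Narrow jitter and insufficient capacity

Let $m\ge2$, $b-a\le r$ and $b>mr$.

If $r=0$, the delay is fixed and the argument of [1] applies. Take $t_0+\dots+t_n<b$. By (N1), the law of $t_{n+1}$ has an atom at $b-t_0-\dots-t_n$ after the long history, and none there after the short one. This excludes every order $n$.

Now let $r>0$. Take all ISIs in the nonempty interval

$$I=\big(\max(r,(b-r)/m),\ b/m\big).$$

Any $m-1$ of them have sum less than $b-r\le a$. Any $m$ of them have sum in $(b-r,b)$. So an admitted impulse $j$ either arrives in $(T_{j+m-1},T_{j+m}]$, or is *late* and is lost in the refractory time after $T_{j+m}$. Being late has positive probability.

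Spike $k+1$ is rejected exactly when the $m$ spikes $k+1-m,\dots,k$ were all admitted and the first of them is late. Thus at most one of any $m$ consecutive spikes is rejected. Say that the state at spike $k$ is $i\in\{0,\dots,m-1\}$ if spike $k-i$ was rejected, and $m$ if none of these was.

Only impulse $k+1-m$ can act during an ISI $t_k\in I$, and it is absent exactly in state $m-1$. Let $q_k$ be the density of $t_k$ when this impulse is present, and let

$$\ell_k=p(t_k)\,\bar G(T_{k+1}-T_{k+1-m}),\qquad 0<\ell_k\le q_k .$$

The only entries of $M_k$ that can be nonzero are

$$\begin{aligned}&M_k(i,i+1)=q_k\quad(0\le i\le m-2),&&M_k(m-1,m)=p(t_k),\\&M_k(m,0)=\ell_k,&&M_k(m,m)=q_k-\ell_k.\end{aligned}\tag{7}$$

Hence $|\det M_k|=q_k^{m-1}p(t_k)\ell_k>0$.

At spike $m$, the short history is in state $m$, while the long one gives positive weight to state $0$. From then on the same matrices act on both. So the difference $z_k$ of their normalized state vectors is nonzero for all $k\ge m$.

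Suppose that the order is finite. Put $A=T_k-T_{k+1-m}$, and choose $c$ with

$$b-A<c<a-A+t_{k+1-m}.$$

This is possible because $t_{k+1-m}>r\ge b-a$. Among the line impulses, only impulse $k+1-m$ can arrive between $T_k+r$ and $T_k+c$. It does so with positive probability, since $b-A>r$. By Lemma 3, $\mathbb E\min(t_k,c)$ has one value in state $m-1$ and a common, strictly smaller value in all other states. Lemma 2 therefore gives $z_k(m-1)=0$ almost everywhere, for all large $k$.

All rows of (7) except row $m-1$ have sum $q_k$. The two normalizing factors are therefore equal, and $z_{k+1}$ is a positive multiple of $z_kM_k$. By (7), $z_{k+l}(m-1)$ is then a positive multiple of $z_k(m-1-l)$ for $0\le l<m$. Thus $z_k(0)=\dots=z_k(m-1)=0$. The coordinates of $z_k$ sum to zero, so $z_k=0$, a contradiction.

### 5.5. Unbounded delay with $m=1$ and $r=0$

If $G$ is exponential, then after each spike the line holds one impulse, whose time to live has law $G$ independently of the past. The stream is renewal.

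Conversely, let $b=\infty$ and let the order be at most $n$, where we may take $n\ge1$. In this subsection $\tau$ is arbitrary and Lemma 2 is not used.

*The law of an ISI determines the law of the initial time to live.* Let $\sigma$ be the difference of two laws of the time to live that give the same ISI law. By (2), $\sigma$ vanishes on $(0,\tau]$. By (N1), and because $\sigma$ has total mass zero,

$$\frac{p(t)}{\lambda}\,\sigma(dt)=\Big(\int_{(0,t)}\big[p(t)-p(t\mid\{s\})\big]\sigma(ds)\Big)dt .$$

The integrand is bounded by $\lambda$, and $1/p$ is locally bounded on $[\tau,\infty)$. Gronwall's inequality for $|\sigma|((0,t])$ gives $\sigma=0$.

*Reduction to finite dimension.* For a measure $\nu$ on $(0,\infty)$, let $\theta_t\nu$ be the measure $\nu(t+\cdot)$ on $(0,\infty)$, and let $\nu'$ be the density of the absolutely continuous part of $\nu$. Observing an ISI $t$ changes the unnormalized law of the time to live into

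$$\nu M_t=p(t)\,\theta_t\nu+\Big(\frac{p(t)}{\lambda}\nu'(t)+\int_{(0,t)}p(t\mid\{s\})\,\nu(ds)\Big)G.\tag{8}$$

The stationary law $f$ of the time to live satisfies

$$f=\int_0^\infty p(x)\,\theta_xf\,dx+\kappa G,\qquad\kappa=\mathbb P\{J_0=\emptyset\}>0.\tag{9}$$

In particular, $f$ has unbounded support, so almost all histories have positive density.

For $w=(t_1,\dots,t_n)$, put $M_w=M_{t_1}\cdots M_{t_n}$ and $W=t_1+\dots+t_n$. By (4) and the uniqueness just proved,

$$fM_xM_w\ \text{ is proportional to }\ fM_w\quad\text{for almost all }(x,w).\tag{10}$$

By (8), the first measure is a positive multiple of $\theta_{x+W}f$ plus a combination of $n+1$ shifts of $G$, and these shifts do not depend on $x$. So for almost every fixed $w$, the measures $\theta_{x+W}f$ lie in one finite-dimensional space for almost all $x$.

By Lemma 4, the tail of $f$ is an exponential polynomial on $(W,\infty)$. Since $W$ can be arbitrarily small, this holds on $(0,\infty)$. The span $\mathcal V$ of all $\theta_xf$, $x\ge0$, is thus finite-dimensional, and its members have densities smooth up to $0$. By (9), it contains $G$. Hence every $M_t$ preserves $\mathcal V$.

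*Short ISIs.* For $s<t\le\tau$, formula (1) gives $p(t\mid\{s\})/p(t)=(N-1)/(\lambda t)$. Therefore, on $\mathcal V$,

$$\frac{\nu M_t}{p(t)}\longrightarrow\nu+\frac N\lambda\,\nu'(0)\,G\qquad(t\downarrow0).\tag{11}$$

The limit operator has determinant $1+Ng(0)/\lambda>0$. So $M_w$ is invertible on $\mathcal V$ when all entries of $w$ are small. By (10), $fM_x$ is proportional to $f$ for almost all $x$.

Letting $x\downarrow0$ shows that $f'(0)G$ is a multiple of $f$. By (9), $f'(0)\ge\int p(x)f'(x)\,dx>0$, so $G=f$. Now (8) shows that $\theta_xG$ is proportional to $G$ for almost all $x$, and by continuity for all $x$. Thus $\bar G(x+y)=\bar G(x)\bar G(y)$, and $G$ is exponential.

### 5.6. Unbounded delay in the remaining cases

Let $b=\tau=\infty$, with $m\ge2$ or $r>0$. Suppose that the order is at most $n$, where $n\ge1$.

*The tail of $G$.* Consider the long history with $t_0=x$ and a fixed typical $w=(t_1,\dots,t_n)$ of sum $W$. By Lemma 2, for almost all $x$, the joint density of this history and the event $\{t_{n+1}\le c\}$ is a function of $x$ times a function of $c$. Split it according to $J=J_{n+1}$.

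If $0\notin J$, the ages in the line do not involve $x$, so the term is again such a product.

If $0\in J$, impulse $0$ has so far only occupied a place in the line. By (2), for $c>r$ the term equals

$$p(x)\,\kappa_J\Big(\bar G(x+W)\,H_J(c)+\big[\bar G(x+W+r)-\bar G(x+W+c)\big]R_J(c)\Big),$$

where $\kappa_J$, $H_J$ and $R_J$ are nonnegative and independent of $x$. Moreover, $\sum_J\kappa_JR_J(c)>0$, because it is possible that no line impulse arrives before $T_{n+1}+c$.

Solving for $\bar G(x+W+c)$ expresses it as a finite sum of products of a function of $x$ and a function of $c$. By Lemma 4, $\bar G$ is an exponential polynomial on a half-line.

Write its leading part as $x^de^{-\mu x}Q(x)$, where $Q$ is a nonzero trigonometric sum. By almost periodicity, $|Q|$ exceeds a positive constant somewhere in every interval of a certain fixed length. Since $\bar G$ decreases to zero, it follows that $\mu>0$ and

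$$\bar G(x)\asymp x^de^{-\mu x},\qquad g(x)=O(x^de^{-\mu x})\qquad(x\to\infty).\tag{12}$$

Here $\asymp$ means that the ratio stays between two positive constants.

*Long ISIs.* Take $t_0,\dots,t_n\in[L,L+1]$ with $L\to\infty$, and put $\epsilon=e^{-\mu L}$. Write $O^*(\epsilon^i)$ for a quantity bounded in absolute value by $L^C\epsilon^i$, with $C$ independent of $L$. Divide each $M_k$ by $p(t_k)$. By (1), one or two line impulses arriving in $(r,t_k)$ then contribute the factors

$$\varphi_1=\frac{N-1}{\lambda(t_k-r)},\qquad\varphi_2=\frac{(N-1)(N-2)}{\lambda^2(t_k-r)^2}<\varphi_1^2 .$$

By (12), an impulse in the line survives the ISI with probability $O^*(\epsilon)$. Its arrival density at the end of the ISI is also $O^*(\epsilon)$. Hence

$$M_k(J,J')=O^*(\epsilon^{|J'|}).\tag{13}$$

For an impulse $j\in J_k$, let $\rho_j$ be its conditional probability of being lost in the refractory time after $T_k$. Let $\sigma_j$ be its conditional probability of surviving $t_k$; by (12), $\sigma_j\asymp\epsilon$. We have

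$$M_k(\emptyset,\emptyset)=\varphi_1+O^*(\epsilon),\qquad M_k(\emptyset,\{k\})=\bar G(t_k),\qquad M_k(\emptyset,\{j\})=0.$$

The relevant entries of row $\{j\}$ are as follows, with error $O^*(\epsilon)$ for the first and $O^*(\epsilon^2)$ for the other two.

| | $M_k(\{j\},\emptyset)$ | $M_k(\{j\},\{j\})$ | $M_k(\{j\},\{k\})$ |
|---|---|---|---|
| $m\ge2$ | $\rho_j\varphi_1+(1-\rho_j)\varphi_2$ | $\sigma_j\varphi_1$ | $\bar G(t_k)\,[\rho_j+(1-\rho_j)\varphi_1]$ |
| $m=1$ | $\rho_j+(1-\rho_j)\varphi_1$ | $\sigma_j$ | $0$ |

Let $u_k$ and $v_k$ be the state vectors of the short and long histories, computed with these matrices. Put

$$\omega_k(J,J')=u_k(J)v_k(J')-u_k(J')v_k(J),\qquad z_k(j)=\omega_k(\emptyset,\{j\}).$$

At $k=1$ there is just one pair of states, and $z_1(0)=\bar G(t_0)$. By the Cauchy–Binet formula, $\omega_k$ is transformed by the $2\times2$ minors of $M_k$. By (13), a minor with columns $J,J'$ is $O^*(\epsilon^{|J|+|J'|})$. Induction gives $z_k(j)=O^*(\epsilon^k)$, and $\omega_k(J,J')=O^*(\epsilon^{k+1})$ whenever $|J|+|J'|\ge2$.

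Evaluating the remaining minors, we obtain, up to errors $O^*(\epsilon^{k+2})$,

$$z_{k+1}(j)=\beta_j\,z_k(j)\quad(j<k),\qquad z_{k+1}(k)=\bar G(t_k)\sum_{j<k}\gamma_j\,z_k(j),\tag{14}$$

where

$$\begin{aligned}m\ge2:&\quad\beta_j=\varphi_1^2\sigma_j,&&\gamma_j=(1-\rho_j)(\varphi_1^2-\varphi_2);\\ m=1:&\quad\beta_j=\varphi_1\sigma_j,&&\gamma_j=-\rho_j-(1-\rho_j)\varphi_1 .\end{aligned}$$

Fix $c>r$, independent of $L$, and put $H(J)=\mathbb P\{t_{n+1}\le c\mid J_{n+1}=J\}$ for the given ages. By Lemma 2, the normalized vectors $u_{n+1}$ and $v_{n+1}$ give $H$ the same mean. Equivalently, the sum of $\omega_{n+1}(J,J')\,[H(J')-H(J)]$ over all pairs of states vanishes. Thus, almost everywhere,

$$\sum_{j=0}^nz_{n+1}(j)\,\big[H(\{j\})-H(\emptyset)\big]=O^*(\epsilon^{n+2}).\tag{15}$$

Let $\eta_j$ be the conditional probability that impulse $j$ arrives in $(T_{n+1}+r,\,T_{n+1}+c]$, given that it is in the line at $T_{n+1}$.

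*The case $m\ge2$.* By (12), we can fix $c$ so large that all $\eta_j$ are bounded below as $L\to\infty$. By (2), all the brackets in (15) then exceed a positive constant. All coefficients in (14) are nonnegative, so $z_{n+1}(j)\ge-O^*(\epsilon^{n+2})$ for every $j$. The first equation in (14) also gives $z_{n+1}(0)\ge L^{-C}\epsilon^{n+1}$ for some $C$. This contradicts (15) for large $L$.

*The case $m=1$, $r>0$.* By (12), there are $\delta>0$ and arbitrarily large $t$ with $\bar G(t+r)<(1-\delta)\bar G(t)$. For large $t$ this condition is open. Choose $L$ so that it holds on a subinterval of $[L,L+1]$, and take all ISIs there. Then $\rho_{k-1}>\delta$ at step $k$, and $\eta_n<1-\delta$.

Since $\beta_j=O(\epsilon/L)$, induction in (14) gives

$$|z_k(k-1)|\asymp(L^d\epsilon)^k,\qquad z_k(j)=O\big((L^d\epsilon)^k/L\big)\quad(j<k-1).$$

Fix $c$ with $G(c)>1-\delta/2$. By (2),

$$H(\emptyset)-H(\{n\})=\pi_{N-1}(c-r)\,\big(G(c)-\eta_n\big)>\tfrac\delta2\,\pi_{N-1}(c-r).$$

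So the term $j=n$ dominates the left side of (15) and has size $\asymp(L^d\epsilon)^{n+1}$. This again contradicts (15).

Sections 5.1–5.4 cover all bounded delays with $b\le\tau$, and Sections 5.5 and 5.6 cover $b=\tau=\infty$. This proves Theorem 1. The assumption $b\le\tau$ was used only in Sections 5.3 and 5.6, which are not needed in the three cases of Theorem 2. This proves Theorem 2. ∎

## 6. Particular cases

### 6.1. Fixed delay

Let $D=\Delta>r>0$. For every BN or LIF neuron of Section 2.1, the order is $\lceil\Delta/r\rceil-2$ if $m\ge\Delta/r$, and infinite otherwise. Every finite order therefore occurs. For $\Delta\le2r$, the one-impulse line gives infinite order, while a line with room for a second impulse gives a renewal stream.

For an explicit first-order chain, take $N=2$, $\tau=\infty$, $2r<\Delta\le3r$ and $m\ge3$. Put $s=\Delta-t_0$. If $s\le r$, formula (5) gives, for $t_1>r$,

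$$P(t_1\mid t_0)=e^{-\lambda(t_1-r)}\Big[\lambda^2(t_1-r)\mathbf 1_{t_1<\Delta}+\lambda(\Delta-r)\delta(t_1-\Delta)+\lambda\mathbf 1_{t_1>\Delta}\Big].$$

If $s>r$, it gives

$$P(t_1\mid t_0)=e^{-\lambda(t_1-r)}\Big[\lambda^2(t_1-r)\mathbf 1_{t_1<s}+\lambda(s-r)\delta(t_1-s)+\lambda\mathbf 1_{s<t_1<\Delta}+\delta(t_1-\Delta)\Big].$$

The $\delta$-function at $t_0+t_1=\Delta$ found in [1] is still present, but earlier ISIs add no information.

### 6.2. Random delay

Take a BN with $r=2$ ms, $\tau=10$ ms and $m\ge5$. A delay uniform on $[7,9]$ ms gives order $3$. A delay uniform on $[7-\epsilon,9]$ ms gives infinite order for every $\epsilon\in(0,5)$, although neither line ever rejects a spike. The transition is visible in (6): the factor $G(t)\bar G(t+r)$ is positive for some $t$ exactly when $b-a>r$.

For the system of [1], where $m=1$ and $r=0$, Theorem 2 shows that infinite order does not rely on $\delta$-functions. It persists for every law of a positive delay with finite variance, except the exponential one.

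## 7. Conclusions and discussion

We have found the Markov order of a BN with excitatory feedback for every threshold $N\ge2$, refractory time and finite capacity, and for every delay law of finite variance with $r<D\le\tau$. Delayed feedback need not produce infinite order. The expectation stated in [1] thus depends on the line as well as on the neuron.

For bounded delay and $r>0$, the proof exhibits two sources of unbounded memory. One is rejection: whether a spike enters the line depends on whether earlier spikes did. The other is jitter wider than the refractory time. An impulse can then act on either of two neighbouring ISIs, and the threshold couples it to the next impulse, so that the dependence is passed along indefinitely. If the jitter is at most $r$, the firing moments leave each impulse only one ISI on which it could act, and this chain is broken.

For $b>\tau$, we have not treated the cases outside Theorem 2. We have also not classified inhibitory feedback, although the upper bound (5) does not use the sign of the feedback.

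Within this model, a finite order $n\ge1$ is informative. It implies that the line rejects no spike, that its jitter is at most $r$, and that its largest delay lies in $\big((n+1)r,(n+2)r\big]$.
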